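# Where the Threads of a Random Knapsack Stop

Claude

*Autonomous unpublished manuscript*

## 1 Foreword

Landa [1] splits the capacities of the unbounded knapsack problem into *threads*, the residue classes modulo the weight of the densest item. Each thread has its own stop point, where it becomes periodic. He points out that one thread may stop well before the whole table does. This report determines how much earlier it stops in a random instance.

The instance has $N$ item types. The weights are independent and spread over the integers between $W$ and a constant multiple of $W$, and the densities are independent and uniform. As $n=\min(N,W)\to\infty$, the whole table becomes periodic at a capacity of order $W\ln^2 n$, with a Fréchet limit law. Almost all threads stop at order $W\ln n\ln\ln n$, with fluctuations that follow the Landau distribution. A fraction $n^{\sqrt{1-\beta}-1+o(1)}$ of the threads is still changing at $\beta$ times the last stop point.

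## 2 Acknowledgements

Eventual periodicity is due to Gilmore and Gomory [2]. Threads, gains and thread stop points come from [1] and were developed by Hu, Landa and Shing [3]. Later work gave deterministic bounds on the last stop point [4, 5], and Becker and Buriol [6] discuss the use of periodicity in practice. We know of no earlier result on the distribution of stop points.

The closest probabilistic results concern other quantities. For the random 0-1 knapsack, the gap between the continuous and integer optima has order $\ln^2N/N$, by Lueker [7] and Goldberg and Marchetti-Spaccamela [8]. For a fixed number of items, Marklof [9] found the limit law of the Frobenius number, and Aliev, Henk and Oertel [10] studied typical integrality gaps.

Several ideas are borrowed. Independent geometric multiplicities are Fristedt's device for random partitions [11], and the factor $\ln\ln n$ has the same origin as the logarithm in the Erdős–Lehner law for the number of parts [12]. Covering a group by repeatedly squaring the uncovered fraction is due to Erdős and Rényi [13]. Lemma 7 is in the spirit of the local random energy theorem for number partitioning [14], although its proof is different.

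## 3 Introduction

We study the following problem.

> There is an unlimited supply of each of $N$ item types, with weights $w_i$ and values $v_i$. For a boundary $b$, find the largest total value of a collection of items whose total weight is at most $b$.

Let $p_1$ and $p'$ be the two highest densities $v_i/w_i$, and let item 1 be the densest. The classical estimates say that the table of optimal values is periodic beyond $w_1\max_i w_i$, and also beyond $v_1/(p_1-p')+w_1$. On our instances these have order $W^2$ and $NW$, so together they give order $nW$. They make no distinction between threads.

Landa's algorithm returns a separate stop point for each thread, because someone interested in one boundary needs only one of them. This raises the question of the report:

> What does the list of thread stop points look like, and how far is a typical entry from the largest one?

### 3.1 Note

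All results are limits for the model of Section 4.1. Both $N$ and $W$ must grow, but no relation between them is required. We do not treat fixed $N$, or weights whose ratios are unbounded, and we prove no rate of convergence.

The values in the model are real. For given $N$ and $W$, multiplying them by a large number and rounding gives integer values with the same stop points, with probability as close to 1 as desired. This is because the stop points are almost surely decided by finitely many strict inequalities.

## 4 Intuition

### 4.1 Definitions and assumptions

Fix constants $A>1$ and $0<c_0<1$.

- The weights are independent and identically distributed on the integers in $(W,AW]$. Each such integer has probability between $c_0/W$ and $1/(c_0W)$.
- The densities $p_i$ are independent, uniform on $(0,1)$, and independent of the weights. The values are $v_i=p_iw_i$.
- $H=1/\mathbb E(1/w)$ and $G=\exp\mathbb E\ln w$ are the harmonic and geometric means of the weight distribution.
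- Item 1 is the densest item, called the *MVI* (most valuable item). We write $m=w_1$.
- $g=N(1-p'/p_1)$ measures the lead of the MVI. It converges in distribution to an exponential variable of mean 1.
- $n=\min(N,W)$ and $\tau=(3/\pi^2)\ln n$.

The following terms are Landa's.

- *Thread $t$*, for $0\le t<m$, is the set of boundaries congruent to $t$ modulo $m$.
- The *theta* of a boundary $b$ is $p_1b$ minus the optimal value. Along a thread, theta never increases, and it decreases exactly when Landa's gain improves.
- The *thread stop point* $B_t$ is the first boundary in thread $t$ at which theta takes its final value $\theta_t$.
- The *general stop point* is $B^*=\max_tB_t$. We also write $\theta^*=\max_t\theta_t$.

All limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that may depend on $A$, $c_0$ and other parameters declared fixed.

### 4.2 The goal

We shall prove three theorems about this model.

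**Theorem 1 (the last thread).** *In probability,*
$$
\frac{g\,B^*}{H\ln^2n}\to\frac{3}{2\pi^2}
\qquad\text{and}\qquad
\frac{N\theta^*}{H\ln^2n}\to\frac{3}{2\pi^2}.
$$
*Consequently, for every $x>0$,*
$$
\mathbb P\big(B^*\le xH\ln^2n\big)\to\exp\Big(-\frac{3}{2\pi^2x}\Big).
$$

**Theorem 2 (the late threads).** *For fixed $0<\beta<1$, the fraction of threads with $B_t>\beta B^*$ is*
$$
n^{\sqrt{1-\beta}-1+o(1)},
$$
*where the $o(1)$ tends to zero in probability.*

For the third theorem, let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate 1 on $(0,\infty)$. Let $E_1,E_2,\ldots$ be independent exponential variables of mean 1, independent of the process. Put
$$
\Lambda=\lim_{y\to\infty}\Big(\sum_{\Gamma_i\le y}\frac{E_i}{\Gamma_i}-\ln y\Big).
$$
Section 9 checks that this limit exists and that $\mathbb Ee^{-s\Lambda}=s^s$ for $s>0$. This is the *Landau distribution*.

**Theorem 3 (the typical thread).** *Let*
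$$
Z_t=\frac{B_t}{H\tau}-\ln\frac{H\tau}{G}.
$$
*The pair formed by $g$ and the empirical distribution of $Z_0,\ldots,Z_{m-1}$ converges in distribution to the pair formed by $\Gamma_1$ and the conditional law of $\Lambda$ given $(\Gamma_i)$. In particular, for a uniformly chosen thread, $Z_t$ converges in distribution to $\Lambda$.*

Probability measures are given the topology of weak convergence.

### 4.3 The picture

Each item other than the MVI loses a little value compared with the same weight of MVI. In suitable units, the small losses are spaced like the integers. Combinations with a given total loss are therefore about as numerous as integer partitions.

A thread is decided at the loss where the number of combinations reaches the number of threads. A typical combination at that loss mixes many types and contains about $\tau\ln\tau$ items. A few threads are instead won by combinations made almost entirely of the second densest item. These contain on the order of $\tau^2$ items, and they determine the general stop point.

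## 5 Loss

### 5.1 Candidates

For $i\ge2$ put
$$
\gamma_i=N(1-p_i/p_1),\qquad \lambda_i=\gamma_iw_i/H.
$$
Thus $g=\min\gamma_i$ and $\gamma_i/A\le\lambda_i\le A\gamma_i$. We treat unused room as an item 0, called *slack*, with $w_0=1$ and $\lambda_0=N/H$.

A *candidate* is a vector $x=(x_0;x_2,\ldots,x_N)$ of nonnegative integers. Its weight and its *loss* are
$$
w(x)=\sum_iw_ix_i,\qquad \ell(x)=\sum_i\lambda_ix_i.
$$
It *hits* the thread $w(x)\bmod m$. The *winner* of a thread is the candidate of least loss that hits it, which is almost surely unique. A winner has $x_0<m$.

**Lemma 1.** *If $x$ wins thread $t$, then $B_t=w(x)$ and $\theta_t=p_1H\ell(x)/N$.*

*Proof.* Remove the MVIs from a packing for boundary $b$ and record its unused room as slack. This is a bijection between packings and candidates with $w(x)\le b$ and $w(x)\equiv b\pmod m$. The value of the packing is $p_1b-p_1H\ell(x)/N$. So theta becomes final exactly when the winner fits. ∎

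The loss level that will matter is
$$
\ell^*=\frac{\pi^2\tau^2}{6}=\frac{3}{2\pi^2}\ln^2n.
$$

### 5.2 The spectrum

Before the other items are sorted, their $\gamma_i$ are independent and uniform on $(0,N)$, and independent of all weights. Hence each $\lambda_i$ has density at most $1/N$, and exactly $1/N$ on $(0,N/A)$. Given $\lambda_i<N/A$, the weight $w_i$ has the law
$$
\nu(w)=(H/w)\,\mathbb P(w_i=w),
$$
whatever the value of $\lambda_i$.

From now on, number items $2,\ldots,N$ by increasing $\lambda_i$. Call this list the *spectrum*, and let $R(y)$ count its entries up to $y$. The spectrum is *regular* if
$$
\lambda_2\ge\frac1\tau,\qquad
|R(y)-y|\le(y+\tau)^{2/3}\quad(y\le\tau^3),\qquad
R(y)\le2y\quad(y\ge\tau^{3/4}).
\tag{1}
$$
The first condition fails with probability at most $1/\tau$. The other two hold with probability tending to 1, by Chernoff's inequality and a union bound over integer $y$.

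An item $i\ge2$ is *low* if $\lambda_i\le\tau^{3/4}$. There are $(1+o(1))\tau^{3/4}$ low items.

Through the end of Section 7, we condition on $m$ and on a regular spectrum. All losses are then fixed. The weights of the items with $\lambda_i\le2\ell^*$ remain independent with law $\nu$. All estimates are uniform in the conditioning.

### 5.3 Collisions

Regard $\nu$ as a law modulo $m$, and write $\hat\nu(k)$ for its Fourier coefficients. Then
$$
\max_t\nu(t)\le C/m,\qquad
\sum_k|\hat\nu(k)|^2\le C,\qquad
|\hat\nu(k)|\le1-c\quad(k\not\equiv0).
\tag{2}
$$
The first bound holds because the weights have probabilities $O(1/W)$ and $W<m\le AW$. The second follows by Parseval's identity. For the third, $\nu$ contains a fixed positive multiple of the uniform law on an interval of length comparable to $m$. The geometric sum formula bounds the nonzero coefficients of that law away from 1 in modulus.

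**Lemma 2.** *Two distinct candidates of loss at most $2\ell^*$ hit the same thread with probability at most $C\tau^3/m$. If their multiplicities of some item $i\ge2$ differ by exactly 1, the probability is at most $C/m$.*

*Proof.* Their slacks are at most $2\ell^*H/N<m$, so candidates that differ only in slack cannot collide. Otherwise, some item $i\ge2$ has multiplicities that differ by $d\ne0$. By (1), $|d|\le C\tau^3$. Given all other weights, a collision prescribes $dw_i$ modulo $m$. This leaves at most $|d|$ residues for $w_i$, and (2) applies. ∎

## 6 Temperature

### 6.1 Counting candidates

For $T>0$ put $u_i=\lambda_i/T$, including $i=0$. Let $\mu$ be the law on candidates with independent coordinates and
$$
\mu(x_i=k)=(1-e^{-u_i})e^{-ku_i}.
$$
Write $S=\ell(x)/T$, and let $\bar S$ and $V$ be its mean and variance under $\mu$. The entropy of $\mu$ is
$$
\mathcal E(T)=\sum_ih(u_i),\qquad h(u)=\frac{u}{e^u-1}-\ln(1-e^{-u}).
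$$
Directly from the product formula,
$$
\mu(x)=\exp\big(-S(x)+\bar S-\mathcal E(T)\big).
\tag{3}
$$

**Lemma 3.** *For $c\tau\le T\le C\tau$,*
$$
\mathcal E(T)=\frac{\pi^2}{3}T+\ln\frac Wn+O(\tau^{2/3}\ln\tau),\qquad
\bar S\sim\frac{\pi^2}{6}T,\qquad V\sim\frac{\pi^2}{3}T.
$$

*Proof.* The three quantities are sums $\sum f(u_i)$, where $f$ is respectively
$$
h(u),\qquad \frac{u}{e^u-1},\qquad \frac{u^2e^u}{(e^u-1)^2}.
$$
Their integrals over $(0,\infty)$ are $\pi^2/3$, $\pi^2/6$ and $\pi^2/3$. In each case $|f'(u)|$ is $O(1/u)$ near zero and decays exponentially at infinity. Now
$$
\sum_{i\ge2}f(u_i)-T\int_0^\infty f=-\int_0^\infty\big(R(Tu)-Tu\big)f'(u)\,du.
$$
By (1) this is $O(\tau^{2/3}\ln\tau)$, since $R(Tu)=0$ for $u<1/(\tau T)$.

Slack adds $O(1)$ to $\bar S$ and to $V$. To the entropy it adds
$$
\max\{0,\ln(HT/N)\}+O(1)=\ln(W/n)+O(\ln\tau).\qquad∎
$$

**Lemma 4.** *For fixed $\rho>0$, the number of candidates with loss at most $\rho\ell^*$ is $m\,n^{\sqrt\rho-1+o(1)}$.*

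*Proof.* Take $T=\sqrt\rho\,\tau$. Each of these candidates has $S\le\bar S+o(\tau)$. By (3), its probability is at least $\exp(-\mathcal E(T)-o(\tau))$. Lemma 3 gives the upper bound.

For the lower bound, take $T=\sqrt{\rho'}\,\tau$ with $\rho'<\rho$. By Chebyshev's inequality, the candidates with $|S-\bar S|\le2\sqrt V$ have total probability at least $3/4$. Their losses are below $\rho\ell^*$, and each has probability $\exp(-\mathcal E(T)+o(\tau))$. Let $\rho'$ increase to $\rho$. ∎

### 6.2 The critical temperature

The function $\mathcal E$ increases continuously from 0 to infinity. From now on, $T$ is the solution of $\mathcal E(T)=\ln m$. By Lemma 3,
$$
T=\tau+O(\tau^{2/3}\ln\tau).
\tag{4}
$$
Define the *level* of a candidate by
$$
U=S-\bar S-\tfrac12\ln(2\pi V).
$$
Within a thread, the winner has the lowest level. For fixed $M$, a candidate with $U\le M$ has loss at most $(1+o(1))\ell^*$.

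Equation (3) becomes $\mu(x)=e^{-U(x)}/(m\sqrt{2\pi V})$. So every finite set $F$ of candidates satisfies
$$
|F|=m\sqrt{2\pi V}\;\mathbb E_\mu\big[e^U\mathbf 1_F\big].
\tag{5}
$$
In particular, for any set $F$ and fixed $M$,
$$
|F\cap\{U\le M\}|\le Cm\sqrt\tau\,\mu(F).
\tag{6}
$$
We shall need to remove the factor $\sqrt\tau$ when $F$ concerns only low items.

**Lemma 5.** *Let $S'$ be $S$ with the terms of any set of low items deleted. For every fixed bounded interval $I$, uniformly in real $z$,*
$$
\sqrt{2\pi V}\,\mu\big(S'-\mathbb E_\mu S'\in z+I\big)=|I|\,e^{-z^2/(2V)}+o(1).
$$

*Proof.* The deleted terms contribute $O(\tau^{3/4})$ to the variance. The third absolute central moment of $u_ix_i$ is $O((1+u_i)^3e^{-u_i})$, and these moments sum to $O(\tau)$. Let $\varphi$ be the characteristic function of $S'-\mathbb E_\mu S'$. By Lyapunov's theorem, $\varphi(\xi/\sqrt V)\to e^{-\xi^2/2}$.

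Fix $\Delta\ge1$. For $|\xi|\le\Delta$ and $u_i\le1/\Delta$, the factor $\varphi_i$ belonging to item $i$ satisfies
$$
|\varphi_i(\xi)|^{-2}=1+\frac{2e^{-u_i}(1-\cos\xi u_i)}{(1-e^{-u_i})^2}\ge1+c\xi^2.
$$
At least $\tau/(2\Delta)$ such items remain in $S'$. Hence $|\varphi(\xi)|\le\exp(-c_\Delta\tau\xi^2)$ on $[-\Delta,\Delta]$.

Let $f$ be continuous and integrable, with Fourier transform supported in $[-\Delta,\Delta]$. Fourier inversion and dominated convergence give, uniformly in $z$,
$$
\sqrt{2\pi V}\;\mathbb E_\mu f(S'-\mathbb E_\mu S'-z)=e^{-z^2/(2V)}\int f+o(1).
$$
By Selberg's construction [15], there are two such functions with $f^-\le\mathbf 1_I\le f^+$ and $\int(f^+-f^-)=O(1/\Delta)$. Apply the formula to both, and let $\Delta\to\infty$. ∎

For fixed $K$, call $(u_ix_i)_{2\le i\le K+1}$ the *mark* of a candidate. These items are low, so their $u_i$ tend to zero. Under $\mu$, the mark therefore converges to $K$ independent exponentials of mean 1.

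**Lemma 6.** *Fix real numbers $M$ and $a$.*

*(i) If $F$ depends only on the multiplicities of low items, then $|F\cap\{U\le M\}|\le Cm\,\mu(F)$.*

*(ii) Let $D\subset\mathbb R^K$ be a box or the complement of a box, with probability $\rho$ under $K$ independent exponentials of mean 1. The number of candidates with mark in $D$ and $U\le a$ is $(\rho e^a+o(1))m$. In particular, $|\{U\le a\}|\sim e^am$.*

*Proof.* For (i), condition on the low items. By Lemma 5, $U$ then lies in any given unit interval with probability $O(V^{-1/2})$. Sum (5) over the intervals $(M-k-1,M-k]$ for $k\ge0$.

For (ii), condition on the mark. Its contribution to $S$ is bounded in probability, and $\ln V=o(\sqrt V)$. So Lemma 5 gives, for each bounded interval $I$,
$$
\sqrt{2\pi V}\,\mu(\text{mark}\in D,\ U\in I)\to\rho|I|.
$$
Insert this in (5) and take Riemann sums of $e^U$. The geometric sum from part (i) controls the lower tail. ∎

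## 7 Hitting the threads

There are about $e^am$ candidates below level $a$. If they chose their threads independently, they would miss a fraction $\exp(-e^a)$ of the threads. Their choices are far from independent, since only a polylogarithmic number of weights is involved. The next lemma shows that the conclusion holds anyway.

### 7.1 Misses

**Lemma 7.** *Fix $M$. Let $\mathcal C\subset\{U\le M\}$ be a set of candidates determined by $m$ and the spectrum, with $|\mathcal C|/m\to\alpha$. The fraction of threads missed by $\mathcal C$ converges in probability to $e^{-\alpha}$.*

*Proof.* We sort the candidates by their last item and reveal the weights one at a time.

*Step 1: last items.* Call an item $i\ge2$ *high* if $u_i\ge\frac45\ln\tau$. By (1) and summation by parts, under $\mu$:

- no high item is used with probability at most $\exp(-c\tau^{1/5})$;
- some high item is used twice with probability at most $\sum_{\text{high}}e^{-2u_i}=O(\tau^{-3/5})$;
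- some item $i\ge2$ with $u_i>2\ln\tau$ is used with probability $O(\tau^{-1})$.

By (6), deleting these three kinds of candidates from $\mathcal C$ deletes only $o(m)$ candidates. So assume that this has been done.

Let $\mathcal C_j$ consist of the candidates whose largest used index is $j$, and put $a_j=|\mathcal C_j|/m$. There are $O(\tau\ln\tau)$ nonempty classes. Every member of $\mathcal C_j$ uses item $j$ exactly once. Since $\mu(x_j\ge1)\le\tau^{-4/5}$, inequality (6) gives
$$
\max_ja_j=O(\tau^{-3/10}),\qquad \sum_ja_j\to\alpha,\qquad \sum_ja_j^2\to0.
\tag{7}
$$

*Step 2: pairs.* At least $\tau/2$ items have $u_i\in[1,2]$. For two independent samples from $\mu$, each of these items has multiplicities differing by exactly 1 with probability bounded below. These events are independent.

Call an ordered pair of candidates *exceptional* if this happens for fewer than $c_1\tau$ items, where $c_1>0$ is a small constant. By Chernoff's inequality, exceptional pairs have probability at most $e^{-c\tau}$. Each pair in $\mathcal C$ has probability at least $c/(m^2\tau)$. So $\mathcal C$ contains at most $Cm^2\tau e^{-c\tau}$ exceptional pairs.

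Let $J_j$ count the pairs of distinct members of $\mathcal C_j$ that hit the same thread. Lemma 2 and (7) give
$$
\sum_j\mathbb EJ_j\le Cm\sum_ja_j^2+Cm\tau^4e^{-c\tau}=o(m).
\tag{8}
$$

*Step 3: one new weight.* For $x\in\mathcal C_j$, the number $r(x)=w(x)-w_j$ is determined by the weights before $w_j$. Given those weights, the expected number of members of $\mathcal C_j$ that hit thread $t$ is
$$
f_j(t)=\sum_{x\in\mathcal C_j}\nu(t-r(x)).
$$
The average of $f_j$ over $t$ is $a_j$. Put $d_j=\sum_t|f_j(t)-a_j|$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$
d_j^2\le\sum_{k\not\equiv0}|\hat\nu(k)|^2\sum_{x,x'\in\mathcal C_j}e^{2\pi\mathrm ik(r(x)-r(x'))/m}.
$$
For a nonexceptional pair, the expectation of the exponential has modulus at most $(1-c)^{c_1\tau}$, by (2) and independence. For an exceptional pair, bound it by 1. Hence $\mathbb Ed_j^2\le Cm^2\tau e^{-c\tau}$, and
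$$
\sum_j\mathbb Ed_j=o(m).
\tag{9}
$$

*Step 4: the recursion.* Let $y_j$ be the fraction of threads missed by all classes up to $\mathcal C_j$. It is determined by the weights up to $w_j$, and it starts at 1. Let $Q_j$ count the members of $\mathcal C_j$ that hit a previously missed thread. Then
$$
0\le Q_j-m(y_{j-1}-y_j)\le J_j,
$$
$$
\big|\mathbb E(Q_j\mid\text{earlier weights})-ma_jy_{j-1}\big|\le d_j.
$$
Since $0\le Q_j\le ma_j$, we can write
$$
y_j=(1-a_j)y_{j-1}+\xi_j+e_j,
$$
where the $\xi_j$ are martingale differences with $|\xi_j|\le a_j$, and $|e_j|\le(J_j+d_j)/m$.

Solving the recursion, the final missed fraction is
$$
\prod_j(1-a_j)+\sum_j(\xi_j+e_j)\prod_{i>j}(1-a_i).
$$
The products are deterministic and lie in $[0,1]$. By (7), the first term tends to $e^{-\alpha}$ and the martingale part has variance $o(1)$. By (8) and (9), the remaining part tends to zero in mean. ∎

### 7.2 Winners

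**Lemma 8.** *For fixed $a$, the fraction of threads whose winner has level above $a$ converges in probability to $\exp(-e^a)$. For fixed $K$, the empirical distribution of the winners' marks converges in probability to the law of $K$ independent exponentials of mean 1.*

*Proof.* The first statement is Lemma 7 applied to $\{U\le a\}$, whose size is given by Lemma 6.

For the second, take $D$ and $\rho$ as in Lemma 6. Suppose a thread's winner has mark in $D$ and level in $(a,a+\eta]$. Then the thread is missed by $\{U\le a\}$, but hit by
$$
\{U\le a\}\cup\{a<U\le a+\eta,\ \text{mark}\in D\}.
$$
Apply Lemma 7 to these two nested sets, and put $\delta=e^{a+\eta}-e^a$. The fraction of such threads is at most
$$
e^{-e^a}(1-e^{-\rho\delta})+o(1)\le\rho\,\delta\,e^{-e^a}+o(1),
$$
with errors tending to zero in probability.

Sum over a partition of $(-M,M]$ into intervals of length $\eta$. Winners with levels outside this range make up a fraction at most $e^{-M}+e^{-e^M}+o(1)$. Let $\eta\to0$ and then $M\to\infty$. Since $\int e^ae^{-e^a}da=1$, the fraction of winners with mark in $D$ is at most $\rho+o(1)$.

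The same bound for the complement of $D$ gives equality. Convergence on boxes implies weak convergence. ∎

### 7.3 Leaving no thread behind

**Lemma 9.** *The largest loss of a winner is $(1+o(1))\ell^*$ in probability.*

*Proof.* By Lemma 4, only $o(m)$ candidates have loss at most $(1-\eta)\ell^*$, for any fixed $\eta>0$. This gives the lower bound.

For the upper bound, fix a large $M$. Take the candidates with $U\le M$ that use no item $i\ge2$ with $\lambda_i>\tau^{3/2}$. By (6), this restriction excludes $o(m)$ candidates. Let $\mathcal U_0$ be the set of threads that the remaining candidates miss. By Lemma 7, with probability tending to 1,
$$
|\mathcal U_0|/m\le\delta_0:=2e^{-e^M}.
$$

At least $\tau$ items have $\tau^{3/2}<\lambda_i\le2\tau^{3/2}$. Their weights, say $w'_1,w'_2,\ldots$, are independent of $\mathcal U_0$. Put
$$
\mathcal U_j=\mathcal U_{j-1}\cap(\mathcal U_{j-1}+w'_j).
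$$
Every thread outside $\mathcal U_j$ is hit by a candidate of loss at most $(1+o(1))\ell^*+2j\tau^{3/2}$. By (2),
$$
\mathbb E\big(|\mathcal U_j|\ \big|\ \mathcal U_{j-1}\big)\le C|\mathcal U_{j-1}|^2/m,
$$
where $C$ does not depend on $M$.

Let $\delta_j=\delta_{j-1}^{3/2}$. Given $|\mathcal U_{j-1}|\le\delta_{j-1}m$, Markov's inequality shows that $|\mathcal U_j|\le\delta_jm$ fails with probability at most $C\delta_{j-1}^{1/2}$. The sum of these bounds tends to zero as $M\to\infty$.

If no step fails, then $|\mathcal U_J|<W/n$ after $J=O(\ln\tau)$ steps. When $W\le N$, this means that $\mathcal U_J$ is empty. When $W>N$, every thread can be reached from a thread outside $\mathcal U_J$ by adding fewer than $W/N$ units of slack, at a loss below 1. In both cases every thread is hit with loss at most
$$
(1+o(1))\ell^*+O(\tau^{3/2}\ln\tau)=(1+o(1))\ell^*.\qquad∎
$$

## 8 The last thread

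A spectrum is regular with probability tending to 1, so the conclusions of Section 7 also hold without conditioning. The link between loss and weight is the identity
$$
w_ix_i=\frac{H}{\gamma_i}\,\lambda_ix_i\qquad(i\ge2).
\tag{10}
$$
Thus a given loss buys the most weight when it is spent on the second densest item.

**Lemma 10.** *Fix $\beta,\rho>0$ with $\beta+\rho<1$. With probability tending to 1, at least $m\,n^{\sqrt\rho-1-o(1)}$ threads have $B_t\ge\beta H\ell^*/g$.*

*Proof.* Fix $\rho'\in(\beta+\rho,1)$, and condition on $m$ and a regular spectrum. For each low item $i$, form a family $\mathcal F_i$ by adding $\lceil\beta\ell^*/\lambda_i\rceil$ copies of $i$ to every candidate of loss at most $\rho\ell^*$. By Lemma 4, this family has $m\,n^{\sqrt\rho-1+o(1)}$ members. All have loss at most $\rho'\ell^*$.

A member fails to win its thread only if it collides with another candidate of loss at most $\rho'\ell^*$. By Lemmas 2 and 4, this has probability at most
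$$
C\tau^3n^{\sqrt{\rho'}-1+o(1)}\le n^{-c}.
$$
Apply Markov's inequality and a union bound over the low items. With probability tending to 1, at least half of every family $\mathcal F_i$ consists of winners.

The second densest item has $\lambda_i\le Ag$, so it is low with probability tending to 1. By (10), every member of its family weighs at least $\beta H\ell^*/g$. Distinct winners belong to distinct threads. ∎

*Proof of Theorem 1.* Since $p_1\to1$ in probability, the claim about $\theta^*$ follows from Lemmas 1 and 9.

By (10), every winner has $w(x)\le H\ell(x)/g+m$. Since $g$ is bounded in probability, Lemma 9 gives $B^*\le(1+o(1))H\ell^*/g$. Lemma 10, with $\beta$ close to 1, gives the matching lower bound. Finally, $\mathbb P(g\ge z)\to e^{-z}$ gives the limit law. ∎

*Proof of Theorem 2.* For the lower bound, apply Lemma 10 with its first parameter slightly above $\beta$ and its second slightly below $1-\beta$. Then use Theorem 1.

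For the upper bound, split the loss of a winner into $\ell_{\rm low}$, from the low items, and the rest. An item $i\ge2$ that is not low has $\gamma_i\ge\tau^{3/4}/A$. By (10),
$$
w(x)\le\frac Hg\,\ell_{\rm low}+\frac{AH}{\tau^{3/4}}\,\ell(x)+m.
$$
So $w(x)>\beta B^*$ forces $\ell_{\rm low}\ge(\beta-o(1))\ell^*$. By Lemma 9, the rest of the loss is then at most $(1-\beta+o(1))\ell^*$.

There are at most $2\tau^{3/4}$ low items, each with multiplicity $O(\tau^3)$. Their multiplicities can therefore be chosen in $n^{o(1)}$ ways. By Lemma 4, the rest of the candidate can be chosen in at most $m\,n^{\sqrt{1-\beta}-1+o(1)}$ ways. ∎

## 9 The typical thread

### 9.1 The limit

Put
$$
\Lambda_y=\sum_{\Gamma_i\le y}E_i/\Gamma_i-\ln y.
$$
For $y\ge1$, the difference $\Lambda_y-\Lambda_1$ is a martingale in $y$, with variance at most $\int_1^\infty2z^{-2}dz=2$. So $\Lambda_y$ converges almost surely.

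The exponential formula for Poisson processes gives
$$
\mathbb Ee^{-s\Lambda_y}=\exp\Big(s\ln y-\int_0^y\frac{s\,dz}{z+s}\Big)\longrightarrow s^s.
$$
The same formula at $2s$ gives uniform integrability. Hence $\mathbb Ee^{-s\Lambda}=s^s$.

### 9.2 Proof of Theorem 3

Fix a large $y$. Let $x$ be the winner of thread $t$, and let $\bar x_i=1/(e^{u_i}-1)$ be the mean of the $i$-th coordinate under $\mu$. By Lemma 1 and (10),
$$
\frac{B_t}{HT}
=\underbrace{\sum_{\gamma_i\le y}\frac{u_ix_i}{\gamma_i}}_{X_t}
+\underbrace{\sum_{\gamma_i>y}\frac{w_i\bar x_i}{HT}}_{Y}
+\underbrace{\sum_{\gamma_i>y}\frac{w_i(x_i-\bar x_i)}{HT}}_{D_t}
+\frac{x_0}{HT}.
\tag{11}
$$
The last term is $O(1/\tau)$. We treat the other three in turn.

*The term $X_t$.* The points $\gamma_i\le y$ converge in distribution to the points $\Gamma_i\le y$. Their items have $\lambda_i\le Ay$. So they are among the first $K$ items of the spectrum, except with a probability that is small when $K$ is large.

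On that event, $X_t$ is a linear function of the winner's mark. Its coefficients are at most $1/g$, which is bounded in probability. Weak convergence of the marks gives weak convergence of their linear images, uniformly over bounded coefficients. By Lemma 8, the empirical distribution of $X_t-\ln y$ therefore converges in distribution to the conditional law of $\Lambda_y$ given $(\Gamma_i)$. The convergence is joint with $g\to\Gamma_1$.

*The term $Y$.* For a deterministic $T'\sim\tau$, consider
$$
\Sigma(T')=\sum_{\gamma_i>y}\frac{w_i}{e^{\gamma_iw_i/(HT')}-1}.
$$
We compute without conditioning, so that the unsorted pairs $(\gamma_i,w_i)$ are independent. Then
$$
\mathbb E\Sigma(T')=\frac{N-1}{N}\,\mathbb E\int_y^N\frac{w\,dz}{e^{zw/(HT')}-1}
=HT'\Big(\ln\frac{HT'}{Gy}+o(1)\Big),
$$
$$
\operatorname{Var}\Sigma(T')\le\int_y^\infty\Big(\frac{HT'}{z}\Big)^2dz=\frac{(HT')^2}{y}.
$$
The function $\Sigma$ is increasing, and by (4) the random $T$ lies between $\tau-\tau^{4/5}$ and $\tau+\tau^{4/5}$. Apply Chebyshev's inequality at these two values. For every fixed $\eta>0$, we obtain
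$$
\limsup_{n\to\infty}\ \mathbb P\Big(\Big|Y-\ln\frac{HT}{Gy}\Big|>\eta\Big)\le\frac{C}{\eta^2y}.
\tag{12}
$$

*The term $D_t$.* Fix the entire instance, and regard the expression defining $D_t$ as a function $D$ of an arbitrary candidate. Split it as $D'+D''$, where $D'$ contains the low items. Since $\operatorname{Var}_\mu x_i\le u_i^{-2}$,
$$
\operatorname{Var}_\mu D'\le V_y:=\sum_{\gamma_i>y}\gamma_i^{-2},
\qquad
\operatorname{Var}_\mu D''\le A^2\sum_{\lambda_i>\tau^{3/4}}\lambda_i^{-2}=O(\tau^{-3/4}).
$$
Use Chebyshev's inequality together with Lemma 6(i) for $D'$, and together with (6) for $D''$. For fixed $M$ and $\eta$, the number of candidates with $U\le M$ and $|D|>\eta$ is at most
$$
C_M\,m\,\eta^{-2}\big(V_y+\tau^{-1/4}\big).
$$
Each candidate wins at most one thread. By Lemma 8, the fraction of threads with $|D_t|>\eta$ is therefore at most
$$
e^{-e^M}+C_M\eta^{-2}V_y+o(1).
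\tag{13}
$$
Since $\mathbb EV_y\le1/y$, this is arbitrarily small, with probability arbitrarily close to 1, if we choose first $M$ and then $y$ large.

*Conclusion.* Combine (11), (12) and (13). For large $y$, the quantity $B_t/(HT)-\ln(HT/G)$ is close to $X_t-\ln y$ on all but a small fraction of the threads, with probability close to 1. So their empirical distributions are close in the Prokhorov metric.

As $y\to\infty$, the conditional law of $\Lambda_y$ converges almost surely to that of $\Lambda$. Letting $n\to\infty$ and then $y\to\infty$ proves the theorem with $T$ in place of $\tau$. By (4), $(T/\tau-1)\ln\tau\to0$, so $T$ may be replaced by $\tau$. Averaging the empirical distribution over instances gives the statement about a uniformly chosen thread. ∎

## 10 Examples

### 10.1 Uniform weights

Let the weights be uniform on $(W,2W]$, so that $H\sim W/\ln2$ and $G\sim4W/e$. The median general stop point is asymptotic to
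$$
\frac{3}{2\pi^2(\ln2)^2}\,W\ln^2n\approx0.316\,W\ln^2n.
$$
All but a vanishing fraction of the threads stop at
$$
(1+o(1))\,\frac{3}{\pi^2\ln2}\,W\ln n\ln\ln n\approx0.439\,W\ln n\ln\ln n.
$$

### 10.2 Partway down the table

Halfway to the general stop point, the fraction of threads that will still improve is $n^{-(1-1/\sqrt2)+o(1)}$, with exponent about $-0.293$. Three quarters of the way there, it is $n^{-1/2+o(1)}$. These exponents are the same for every weight distribution in the model.

## 11 Conclusions

### 11.1 What the threads do

In this model, the saving that Landa anticipated occurs for almost every thread. For a uniformly chosen thread, Theorems 1 and 3 give
$$
\frac{B_t}{B^*}=(2g+o(1))\,\frac{\ln\ln n}{\ln n}
$$
in probability. So almost every cell of the table below the general stop point already holds its final gain.

Theorem 1 also gives
$$
B^*=(1+o(1))\,\frac{\theta^*}{p_1-p'}.
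$$
Charging all of the loss to the second densest item, as the classical bound does, is thus asymptotically exact. That bound overshoots only because it replaces $\theta^*$ by $v_1$.

### 11.2 Further improvements

The constants above come from the even spacing of the small losses. Density distributions that vanish or blow up at their upper end would change this spacing, and should change the exponents. It also remains to determine how many times a typical thread improves before it stops.
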